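# Optimal Approximation of the Error Distribution in Hölder Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$ that lies in a Hölder ball of order $\lambda$ and is bounded below around the unit cube. Let $U$ be an independent evaluation point in the cube, with a known distribution that is regular of dimension $t$. A fixed point has $t=0$, and a uniform point has $t=d$. We determine how accurately the distribution of $T(U)-f(U)$, bias included, can be approximated from the data when $T$ is any estimator, possibly randomized, with median absolute error at most $n^{-\sigma}$. For $0<\sigma<\lambda/(2\lambda+d)$, the best uniform Kolmogorov error is $n^{-\alpha+o(1)}$, where

$$\alpha=\min_{k\in\mathbb N,\ k>t/d}\ k\left(\frac{\lambda(1-2\sigma)}{d-t/k}-\sigma\right).$$

For $t>0$, this exponent has infinitely many linear pieces. At a fixed point, the kernel estimator with Dirichlet random weighting is optimal up to a constant among all estimators and all approximations, for median errors between $Cn^{-\lambda/(2\lambda+d)}$ and $n^{-\lambda/(2\lambda+2d)}$.

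**Keywords:** random weighting estimation, kernel density estimation, undersmoothing, minimax rate, and approximation theory.

## 1. Introduction

Random weighting, also called the Bayesian bootstrap [2, 3], approximates a sampling distribution by attaching Dirichlet weights to the observations. Gao and Zhong [1] applied it to the full error $f_n(x)-f(x)$ of a kernel density estimator. The weights do not reproduce the bias, so they chose a small bandwidth. For Lipschitz order $\lambda$, their stated approximation error is $n^{-\lambda/(2+2\lambda)}$ up to logarithms. The estimator itself then converges more slowly than the optimal rate $n^{-\lambda/(2\lambda+1)}$. This raises a basic question: how much precision must an estimator give up in order that its error distribution can be known to a given accuracy?

Earlier work answers parts of this question. Coverage errors have been calculated and optimized within families of undersmoothed or bias-corrected intervals [4-6]. For arbitrary estimators, Pfanzagl [7] showed that optimal nonparametric rates are incompatible with locally uniform convergence to a limit distribution, and [8, 9] give trade-offs between bias and variance. Another line of work weakens the requirement to coverage on average over the evaluation points, or at most of them [10-13]. To our knowledge, none of these works determines the best attainable accuracy for the whole error distribution.

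In this paper, the exponent of that accuracy is found over all estimators and all approximation methods. The result covers every Hölder order, every regular distribution of the evaluation point, and every polynomial precision slower than the optimal rate. At a fixed point, the cost of undersmoothing cannot be avoided, and the rate in [1] is optimal over the Hölder class up to its $\log\log n$ factor. When the evaluation point is spread over a set of positive dimension, a polynomially better accuracy is possible.

The proofs use several known tools. Priors with matching moments come from the estimation of $L_r$ norms [14, 15], where an effective dimension of the form $1-1/k$ also occurs. The comparison of mixtures over a partition follows [16, 17]. Truncated multiscale estimators of polynomial functionals come from [18, 19]. The conversion of a signed kernel into a probability kernel is used for a different purpose in [20].

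## 2. Theorems

Assume that $X_1,\dots,X_n$ are independent with density $f$. For $\lambda>0$, let $\|f\|_\lambda$ be the Hölder norm on $\mathbb R^d$. It is the sum of the supremum norms of the derivatives of order at most $\bar\lambda=\lceil\lambda\rceil-1$ and the $(\lambda-\bar\lambda)$-Hölder constants of the derivatives of order $\bar\lambda$. Put $\gamma=\lambda/(2\lambda+d)$. We use the following conditions.

- (i) $f$ belongs to the class $\mathcal F$ of densities with $\|f\|_\lambda\le L$ and $\min_{[-1,5]^d}f\ge f_*$, where $f_*>0$. Some member of $\mathcal F$ satisfies both inequalities strictly. Such a member is called *interior*.
- (ii) $U$ is independent of the data and has a known distribution $\pi$ on $[0,1]^d$. There are $t\in[0,d]$ and $C_\pi$ such that, for $0<r\le1$, every ball of radius $r$ has mass at most $C_\pi r^t$, and the support of $\pi$ is covered by at most $C_\pi r^{-t}$ such balls.
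- (iii) The kernel $K$ is Lipschitz and supported in $[-1,1]^d$. Its integral is one, and its moments of orders $1,\dots,\bar\lambda$ vanish.

Condition (ii) holds for a fixed point with $t=0$, for the uniform distribution on a segment with $t=1$, and for the uniform distribution on the cube with $t=d$. Kernels satisfying (iii) exist for every $\lambda$.

Write $K_h(x)=h^{-d}K(x/h)$. The kernel estimator and its randomly weighted version are

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat H_n(x)=\sum_{i=1}^nV_iK_h(x-X_i),\tag{1}$$

where $(V_1,\dots,V_n)$ is independent of the data and has the Dirichlet distribution $D(1,\dots,1)$. Conditional probability given the data is denoted by $P^*$.

Now let $T(x)$ be any estimator of $f(x)$, jointly measurable in $x$ and the data. Its error distribution is

$$G_f(z)=P_f\{T(U)-f(U)\le z\}.$$

Let $\hat G$ be any distribution function computed from the data. Both $T$ and $\hat G$ may use auxiliary randomness that is independent of the data and of $U$. We say that the pair has *precision* $s$ and *accuracy* $\varepsilon$ at $f$ if, respectively,

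$$P_f\{|T(U)-f(U)|\le s\}\ge\tfrac12,\qquad P_f\{\|\hat G-G_f\|_\infty\le\varepsilon\}\ge\tfrac34.\tag{2}$$

Let $\mathcal E_n(s)$ be the infimum of the numbers $\varepsilon$ for which some pair satisfies (2) at every $f\in\mathcal F$. Finally, put

$$\alpha_k(\sigma)=k\left(\frac{\lambda(1-2\sigma)}{d-t/k}-\sigma\right),\qquad \alpha(\sigma)=\min_{k\in\mathbb N,\ k>t/d}\alpha_k(\sigma).\tag{3}$$

**Theorem 1.** Suppose (i) and (ii) hold, and $0<\sigma<\gamma$. Then

$$\mathcal E_n(n^{-\sigma})=n^{-\alpha(\sigma)+o(1)}.\tag{4}$$

Moreover:

(a) For every $\beta<\alpha(\sigma)$, there are randomized estimators $T_n$ with $\sup_{[0,1]^d}|T_n-f|=O_P(n^{-\sigma})$ and

$$\sup_{f\in\mathcal F}\ \sup_{B\ \mathrm{Borel}}\left|P_f\{n^\sigma(T_n(U)-f(U))\in B\}-\int_B\varphi\right|=O(n^{-\beta}),\tag{5}$$

where $\varphi$ is the standard normal density.

(b) Let $\beta>\alpha(\sigma)$, and let $(T_n,\hat G_n)$ be any sequence of pairs, with error distributions $G_{n,f}$. The densities $f$ at which both

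$$T_n(U)-f(U)=O_P(n^{-\sigma})\quad\text{and}\quad\|\hat G_n-G_{n,f}\|_\infty=O_P(n^{-\beta})\tag{6}$$

hold form a set of first category in the complete metric space $(\mathcal F,\|\cdot\|_\lambda+\|\cdot\|_{L^1})$.

By (a), no resampling method has a better exponent than the normal approximation, once the estimator may be chosen freely. By (b), the exponent cannot be improved by allowing the constants to depend on $f$.

Since $\alpha_k(\sigma)\ge k(\gamma-\sigma)(2\lambda+d)/d$, only finitely many $k$ matter near any $\sigma<\gamma$. Hence $\alpha$ is positive, continuous and piecewise linear on $(0,\gamma)$. For $t>0$, the values $\alpha_k(\gamma)=\gamma tk/(dk-t)$ are strictly decreasing in $k$. The minimizing $k$ therefore tends to infinity as $\sigma\uparrow\gamma$, and there are infinitely many pieces.

At a fixed point the result is sharper, and the method in (1) is optimal.

**Theorem 2.** Suppose (i) and (iii) hold, and $U=x$ is fixed. Put

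$$\rho_n(s)=s^{-1}(ns^2)^{-\lambda/d}=(n^{-\gamma}/s)^{(2\lambda+d)/d}.$$

There are positive constants $c,C,C_0,A$ such that, for all large $n$,

$$\mathcal E_n(s)\ge c\rho_n(s)\qquad\text{for } n^{-\gamma}\le s\le1.\tag{7}$$

If $C_0n^{-\gamma}\le s\le n^{-\lambda/(2\lambda+2d)}$ and $h=(A/(ns^2))^{1/d}$, then the pair

$$T=f_n,\qquad \hat G(z)=P^*\{\hat H_n(x)-f_n(x)\le z\}\tag{8}$$

has precision $s$ and accuracy $C\rho_n(s)$ at every $f\in\mathcal F$.

In particular, no estimator that attains the optimal rate at a point has an error distribution that can be approximated consistently and uniformly over $\mathcal F$.

For comparison, take $d=1$ and the bandwidth $h=((\log n)^{1/2}/n)^{1/(1+\lambda)}$ of [1]. At the corresponding precision, Theorem 2 gives

$$\mathcal E_n(s)\asymp(\log n)^{\frac{1+2\lambda}{4(1+\lambda)}}\,n^{-\frac{\lambda}{2(1+\lambda)}}.$$

This is the rate in [1] without its factor $M_n\le\log\log n$. That paper also assumes a bounded second derivative, which its bias bound does not use and which is not assumed here. If $U$ is instead uniform on $[0,1]$ and $\sigma=\lambda/(2+2\lambda)$, then $\alpha_k=\sigma k(k+1)/(k-1)$ and $\alpha=6\sigma$. The best accuracy is then the sixth power of the fixed-point rate, up to $n^{o(1)}$.

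## 3. Proof of Theorems

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $f$, or the pair $(T,\hat G)$. Taylor's formula and (iii) give

$$\|K_h*f-f\|_\infty\le Ch^\lambda.\tag{9}$$

We first establish five lemmas.

**Lemma 1.** Let $S$ be a finite nonempty set, and let $X_i^{(l)}$, $i\le N$, $l\in S$, be independent and identically distributed. Let $F$ be a bounded measurable function of $(y_l)_{l\in S}$. Write $E_J$ for integration over the coordinates in $J\subseteq S$, and put

$$\bar F=\prod_{l\in S}(I-E_{\{l\}})F,\qquad \|F\|_J^2=N^{|S\setminus J|}\sup_{(y_l)_{l\in J}}E_{S\setminus J}F^2.$$

Let $Z$ be the sum of $\bar F((X^{(l)}_{i_l})_{l\in S})$ over all $(i_l)\in\{1,\dots,N\}^S$. For $q>2$,

$$(E|Z|^q)^{1/q}\le C_{q,|S|}\max_{J\subseteq S}\|F\|_J.$$

*Proof.* The function $\bar F$ has mean zero in each coordinate. The Rosenthal inequality for such decoupled $U$-statistics [21, Section 2] states that

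$$E|Z|^q\le C_{q,|S|}\sum_{J\subseteq S}N^{|J|}E_J\left(N^{|S\setminus J|}E_{S\setminus J}\bar F^2\right)^{q/2}.$$

The term indexed by $J$ is at most $\|\bar F\|_J^{q-2}\|\bar F\|_\emptyset^2$. By Jensen's inequality, each $E_{\{l\}}$ is a contraction for every $\|\cdot\|_J$. Thus $\|\bar F\|_J\le2^{|S|}\|F\|_J$, and the result follows. ∎

The next two lemmas concern a family of perturbed densities. Fix an integer $k\ge1$ and an interior density $g$. Choose a smooth function with values in $[0,1]$ that is supported in $(0,1)^d$ and equals one on a set of volume at least $7/8$.

For $0<w\le1$, take a grid of half-open cubes of side $w$. Let $B_1,\dots,B_M$ be the rescaled copies of this function on the cubes that meet the support of $\pi$. By (ii), and by averaging over translations of the grid, we can arrange that

$$M\le Cw^{-t},\qquad \pi\Big\{\sum_iB_i=1\Big\}\ge\tfrac78.\tag{10}$$

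Let $e_1$ be the first coordinate vector, and put

$$\chi_i(x)=B_i(x)-B_i(x-3e_1),\qquad f_\xi=g+\delta\sum_{i=1}^M\xi_i\chi_i,\qquad \xi\in[0,1]^M.$$

The functions $\chi_i$ have integral zero and disjoint supports $A_i\subset[-1,5]^d$. Also,

$$\|f_\xi-g\|_\lambda+\|f_\xi-g\|_{L^1}\le C\delta w^{-\lambda}.\tag{11}$$

We always take $\delta w^{-\lambda}>0$ so small that every $f_\xi$ lies in $\mathcal F$.

Let $\mu_0$ and $\mu_1$ put mass $2^{1-k}\binom kj$ at $j/k$, for even and odd $j\in\{0,\dots,k\}$ respectively. For smooth $H$, the mean value theorem for finite differences gives

$$\int H\,d(\mu_0-\mu_1)=(-1)^k\kappa H^{(k)}(z_*),\qquad \kappa=2^{1-k}k^{-k},\tag{12}$$

for some $z_*\in[0,1]$. In particular, the moments of $\mu_0$ and $\mu_1$ agree up to order $k-1$.

**Lemma 2.** Suppose $N\delta^2w^d\le1$. Draw $\xi$ from $\mu_0^M$ or from $\mu_1^M$, and then draw $N$ observations from $f_\xi$. The two resulting distributions of the observations have total variation distance at most

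$$C\sqrt M\,(N\delta^2w^d)^{k/2}.$$

The same bound holds if one coordinate of $\xi$ is held at a common fixed value.

*Proof.* Label each observation by the set $A_i$ containing it, if there is one. Since $\int\chi_i=0$, the distribution of the labels does not depend on $\xi$. Given the labels, the groups of observations are independent under both mixtures. The observations outside $\bigcup_i A_i$, and those belonging to a fixed coordinate, have the same distribution under both.

For any other group $i$, the two conditional densities relative to the distribution under $g$ are $q_0=\int L_z\,d\mu_0(z)$ and $q_1=\int L_z\,d\mu_1(z)$, where

$$L_z=\prod_{j:X_j\in A_i}\left(1+z\delta\frac{\chi_i(X_j)}{g(X_j)}\right).$$

The atom of $\mu_0$ at zero gives $q_0\ge2^{1-k}$. Hence $(\sqrt{q_0}-\sqrt{q_1})^2\le2^{k-1}(q_0-q_1)^2$.

Put $\tau=\delta^2\int_{A_i}\chi_i^2/g\le C\delta^2w^d$. Then $E_gL_zL_{z'}=(1+zz'\tau)^N$, so

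$$E_g(q_0-q_1)^2=\sum_{l\ge k}\binom Nl\tau^l\left(\int z^l\,d(\mu_0-\mu_1)\right)^2\le C(N\delta^2w^d)^k.$$

The squared Hellinger distance is subadditive over independent groups. After averaging over the labels, it is therefore at most $CM(N\delta^2w^d)^k$. The Hellinger distance bounds the total variation distance, which proves the lemma. ∎

The next lemma shows that every precise estimator has different error distributions under the two priors.

**Lemma 3.** There are a smooth compactly supported function $\psi$ and a constant $c_1\in(0,1)$ with the following property. Suppose

$$a:=\delta/s\le c_1,\qquad M(ns^2w^d)^k\le c_1,\tag{13}$$

and $T$ has precision $s$ at every $f_\xi$. Then $\Psi(f)=E_f\psi\big((T(U)-f(U))/s\big)$ satisfies

$$\int\Psi(f_\xi)\,d(\mu_0^M-\mu_1^M)\ge c_1a^k.$$

*Proof.* Choose a smooth compactly supported $\psi_0\ge1_{[-1,1]}$. Let $\psi_1$ be bounded and compactly supported, with integral one and vanishing moments of orders $1,\dots,k-1$. After dilating $\psi_1$ with its integral preserved, we may assume $\|\psi_0*\psi_1\|_\infty\le1/4$.

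The moments of $\psi_0-\psi_0*\psi_1$ of orders $0,\dots,k-1$ vanish. It is therefore the $k$th derivative of a smooth compactly supported function $\psi$, and

$$\psi^{(k)}\ge1_{[-1,1]}-\tfrac14.\tag{14}$$

Put $\theta=\delta(nw^d)^{1/2}$. By (13),

$$\theta\le c_1^{1/(2k)}a,\qquad \sqrt M\,\theta^k\le c_1^{1/2}a^k.\tag{15}$$

Fix a point $x$ of the support of $\pi$, lying in the $i$th cube, and put $Y=(T(x)-g(x))/s$. Define

$$H_x(\xi)=E_{f_\xi}\psi\big(Y-a\xi_iB_i(x)\big),$$

so that $\Psi(f_\xi)=\int H_x(\xi)\,\pi(dx)$. For fixed $\xi_i$, the bounded variable inside this expectation does not depend on the other coordinates of $\xi$. By Lemma 2, changing their prior from $\mu_1$ to $\mu_0$ changes the average of $H_x$ by at most $C\sqrt M\theta^k$.

It remains to change the prior of $\xi_i$. The $l$th derivative of the likelihood with respect to $\xi_i$, divided by the likelihood, is

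$$l!\sum_{j_1<\dots<j_l}\ \prod_{r=1}^l\frac{\delta\chi_i(X_{j_r})}{f_\xi(X_{j_r})}.$$

The summands are orthogonal under $f_\xi$, so this variable has $L^2$ norm at most $C\theta^l$ for $l\le k+1$. Since $\theta\le a$, Leibniz's rule gives

$$\partial_i^kH_x=(-aB_i(x))^kE_{f_\xi}\psi^{(k)}\big(Y-a\xi_iB_i(x)\big)+O(a^{k-1}\theta),\qquad |\partial_i^{k+1}H_x|\le Ca^{k+1}.$$

Apply (12) in the coordinate $\xi_i$. The second estimate allows us to replace $z_*$ by a point drawn from $\mu_0$, at a cost $O(a^{k+1})$. Integrating over $x$, we obtain

$$\begin{aligned}\int\Psi(f_\xi)\,d(\mu_0^M-\mu_1^M)
&=\kappa a^k\int E_{f_\xi}\left[\sum_iB_i(U)^k\,\psi^{(k)}\Big(\frac{T(U)-f_\xi(U)}s\Big)\right]d\mu_0^M\\
&\quad+O\big(a^{k-1}\theta+a^{k+1}+\sqrt M\theta^k\big).\end{aligned}$$

By (2), (10) and (14), the inner expectation is at least $\frac12-\frac18-\frac14=\frac18$. By (13) and (15), the remainder is at most $\kappa a^k/16$ in absolute value if $c_1$ is small. Taking also $c_1\le\kappa/16$ proves the lemma. ∎

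For the upper bound, we need estimates of the moments of a pilot error. Their bias must be very small, while their fluctuations need only tend to zero at some polynomial rate.

**Lemma 4.** Fix $\sigma,\eta>0$ with $\sigma+\eta<\gamma$, and an integer $R\ge3$. Put

$$s=n^{-\sigma},\quad u=n^{-\eta},\quad h=(nu^2s^2)^{-1/d},\quad N=\lfloor n/(R^2+1)\rfloor.$$

Let $\tilde f$ be the kernel estimator with bandwidth $h$, and a kernel satisfying (iii), computed from one block of $N$ observations. Let $\tilde E$ denote conditional expectation given this block. Put $b=(\tilde f-f)/s$ and $m_k=\int b^k\,d\pi$.

There are statistics $\hat m_1,\dots,\hat m_R$, computed from $\tilde f$ and $R$ further blocks of size $N$, with the following property. Outside an event of probability at most $Cn^Ce^{-cn^\eta}$, determined by the first block, we have for all $k\le R$

$$\sup_{[0,1]^d}|b|\le Cu^{1/2},\qquad |\tilde E\hat m_k-m_k|\le Cn^{-\alpha(\sigma+\eta)},\qquad (\tilde E|\hat m_k|^R)^{1/R}\le Cu^{1/3}.\tag{16}$$

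*Proof.* Note that $h\le1$, $nh^d\ge1$ and $h^\lambda\le us$. Put $h_j=2^{-j}h$ and

$$D_0=-K_h/s,\qquad D_j=(K_{h_{j-1}}-K_{h_j})/s\quad(j\ge1).$$

Then $b=\sum_{j\ge0}b_j$, where $b_j=D_j*f+1_{\{j=0\}}\tilde f/s$. By (iii) and (9),

$$|D_j(x)|\le Cs^{-1}h_j^{-d}1_{\{\|x\|_\infty\le2h_j\}}\quad(j\ge0),\qquad \|b_j\|_\infty\le Ch_j^\lambda/s\le Cu2^{-j\lambda}\quad(j\ge1).\tag{17}$$

Bernstein's inequality gives $P\{|b_0(x)|>u^{1/2}/2\}\le2e^{-c/u}$ for each $x$. The Lipschitz constant of $b_0$ is bounded by a power of $n$. A union bound over a grid therefore gives $\sup_{[0,1]^d}|b_0|\le u^{1/2}$, outside an event of the stated probability. We work outside that event. The first bound in (16) follows.

For $\mathbf j=(j_1,\dots,j_k)\in\{0,1,\dots\}^k$, write $|\mathbf j|=\sum_lj_l$. Call $\mathbf j$ *admissible* if

$$\max_lj_l\le(\log n)^2\quad\text{and}\quad h^t\,2^{d|\mathbf j|-t\max_lj_l}\le1.\tag{18}$$

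Denote the $l$th further block by $X_1^{(l)},\dots,X_N^{(l)}$, and define

$$\hat b_j^{(l)}(x)=\frac1N\sum_{i=1}^ND_j(x-X_i^{(l)})+1_{\{j=0\}}\frac{\tilde f(x)}s,\qquad \hat m_k=\sum_{\mathbf j\ \mathrm{admissible}}\int\prod_{l=1}^k\hat b^{(l)}_{j_l}\,d\pi.$$

We first bound the bias. The blocks are independent, so $m_k-\tilde E\hat m_k$ is the sum of $\int\prod_lb_{j_l}\,d\pi$ over the inadmissible tuples. By (17), those that violate the first condition in (18) contribute at most $C2^{-\lambda(\log n)^2}$.

Consider a tuple that violates only the second condition. Let $r$ be its number of nonzero entries. Then $r\ge1$ and $\max_lj_l\ge|\mathbf j|/r$, so

$$2^{(d-t/r)|\mathbf j|}>h^{-t}\ge1.$$

This forces $dr>t$. By (17), the contribution of the tuple is at most

$$C\Big(\frac{h^\lambda}s\Big)^r2^{-\lambda|\mathbf j|}\le Cu^r\left(\frac{h^{\lambda dr/(dr-t)}}{us}\right)^r=Cu^rn^{-\alpha_r(\sigma+\eta)}.$$

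There are at most $C(\log n)^{2k}$ such tuples, and $u(\log n)^{2k}$ is bounded. This proves the second bound in (16).

We now bound the moments. Fix an admissible tuple. For nonempty $S\subseteq\{1,\dots,k\}$, put

$$w_S=\min_{l\in S}h_{j_l},\qquad \omega_S=w_S^t\prod_{l\in S}2^{dj_l},$$

and put $w_\emptyset=\omega_\emptyset=1$. Since $t\le d$, adding an element to a nonempty $S$ cannot decrease $\omega_S$. Hence (18) gives $\omega_S\le1$ for every $S$.

Write $\hat b^{(l)}_{j_l}=b_{j_l}+(\hat b^{(l)}_{j_l}-b_{j_l})$ and expand the product. This gives

$$\int\prod_l\hat b_{j_l}^{(l)}\,d\pi=\sum_SZ_S,$$

where $S$ indexes the centered factors. We have $|Z_\emptyset|\le Cu^{1/2}$. For nonempty $S$, the variable $Z_S$ has the form in Lemma 1, with

$$F(y)=N^{-|S|}\int\prod_{l\notin S}b_{j_l}(x)\prod_{l\in S}D_{j_l}(x-y_l)\,\pi(dx).$$

Let $J\subseteq S$, and write $F^2$ as an integral over two points $x,x'$. By (17), its integrand vanishes unless $\|x-x'\|_\infty\le4w_S$. When $J$ is nonempty, $x$ must also lie in a cube of side $4w_J$ determined by $(y_l)_{l\in J}$. By (ii), the set of such pairs has $\pi\times\pi$ measure at most $Cw_S^tw_J^t$.

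Each $l\in J$ contributes a factor at most $Cs^{-2}h_{j_l}^{-2d}$. Each $l\in S\setminus J$ contributes at most $Cs^{-2}h_{j_l}^{-d}$ after integration over $y_l$. Since $N\asymp n$ and $s^2nh^d=u^{-2}$,

$$\|F\|_J^2\le Cw_S^tw_J^t\prod_{l\in S}\frac1{s^2nh_{j_l}^d}\prod_{l\in J}\frac1{nh_{j_l}^d}\le Cu^{2|S|}\omega_S\omega_J\le Cu^2.$$

Lemma 1 gives $(\tilde E|Z_S|^R)^{1/R}\le Cu$. Summing over $S$ and the admissible tuples gives the bound $C(\log n)^{2k}u^{1/2}\le Cu^{1/3}$. ∎

The last lemma is a uniform version of the random weighting approximation. Its proof is independent of that in [1].

**Lemma 5.** Suppose $U=x$ is fixed, $h$ is sufficiently small and $nh^d\ge1$. The pair (8) satisfies

$$\sup_{f\in\mathcal F}E_f\|\hat G-G_f\|_\infty\le C\left\{(nh^d)^{1/2}h^\lambda+(nh^d)^{-1/2}\right\}.$$

*Proof.* Let $\Phi$ be the standard normal distribution function. Put $m=nh^d$, $Y_i=K((x-X_i)/h)$ and $v=h^{-d}\operatorname{Var}Y_1$. By (i), $c\le v\le C$. The Berry-Esseen inequality and (9) give

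$$\sup_z\left|G_f(z/\sqrt m)-\Phi(z/\sqrt v)\right|\le C(m^{-1/2}+m^{1/2}h^\lambda).\tag{19}$$

Put $y_i=(Y_i-\bar Y)/\sqrt m$ and $\hat v=\sum_iy_i^2$. Then

$$\hat v=m^{-1}\sum_i(Y_i-EY_1)^2-h^{-d}(\bar Y-EY_1)^2.$$

The first term has mean $v$ and variance at most $C/m$. The subtracted term has mean $v/n$. Hence $E|\hat v-v|\le Cm^{-1/2}$.

Write $V_i=W_i/\sum_jW_j$, with independent standard exponential variables $W_i$. Since $\sum_iy_i=0$,

$$\hat G(z/\sqrt m)=P^*\Big\{\sum_i(W_i-1)(y_i-z/n)\le z\Big\}.$$

This sum has conditional variance $\hat v+z^2/n$. If $\hat v\ge v/2$, its Lyapunov ratio is at most

$$\frac{C\max_i|y_i-z/n|}{(\hat v+z^2/n)^{1/2}}\le Cm^{-1/2}.$$

Furthermore, $|\Phi(y/\sqrt{1+y^2/n})-\Phi(y)|\le C/n$ for all $y$. This follows from the mean value theorem for $|y|\le\sqrt n$, and from the normal tail bound otherwise. Therefore

$$\sup_z\left|\hat G(z/\sqrt m)-\Phi(z/\sqrt v)\right|\le C(m^{-1/2}+|\hat v-v|).\tag{20}$$

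If $\hat v<v/2$, then (20) holds trivially for large $C$. Take expectations in (20) and use (19). ∎

**Proof of Theorem 1.** We first prove (a). By continuity, choose $\eta\in(0,\gamma-\sigma)$ with $\alpha(\sigma+\eta)\ge\beta$. Choose $R\ge3$ with $R\eta/3\ge\beta$, and use the notation of Lemma 4.

Split off $R^2+1$ blocks of size $N$. Compute $\tilde f$ from the first block. The other blocks provide $R$ conditionally independent copies $(\hat m_{k,r})_{k\le R}$, $r=1,\dots,R$, of the moment estimates. With $\partial=d/dz$, define

$$\hat\Lambda_r=\sum_{k=1}^R\frac{\hat m_{k,r}}{k!}(-\partial)^k,\qquad \hat p=\varphi+\sum_{r=1}^R(-1)^r\hat\Lambda_1\cdots\hat\Lambda_r\varphi.$$

Since $\int\hat p=1$, the function $p^\circ=\hat p_+/\int\hat p_+$ is a well-defined probability density. Given the data, draw $\zeta$ from $p^\circ$, and put

$$T_n(x)=\tilde f(x)+s\zeta.\tag{21}$$

Given the data, the variable $(T_n(U)-f(U))/s=b(U)+\zeta$ has density $\mathcal Ap^\circ$, where

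$$\mathcal Ap(z)=\int p(z-b(x))\,\pi(dx).$$

The operator $\mathcal A$ is a contraction in $L^1$, and it depends on the data only through the first block. We condition on that block, outside the exceptional event of Lemma 4.

Write $\hat p=\varphi(1+Q)$. Here $Q$ is a polynomial of degree at most $R^2$. By (16) and conditional independence, its coefficients have conditional $L^R$ norms at most $Cu^{1/3}$. Since $\hat p_-\le\varphi|Q|^R$,

$$\tilde E\|p^\circ-\hat p\|_{L^1}\le2\tilde E\int\hat p_-\le Cu^{R/3}\le Cn^{-\beta}.\tag{22}$$

Put $\Lambda=\tilde E\hat\Lambda_1$. Its coefficients are $O(u^{1/3})$. By conditional independence,

$$\bar p:=\tilde E\hat p=\sum_{r=0}^R(-\Lambda)^r\varphi.$$

Each derivative of $\bar p$ has bounded $L^1$ norm. Taylor's formula in $L^1$ and the first bound in (16) give

$$\Big\|\mathcal A\bar p-\bar p-\sum_{k=1}^R\frac{m_k}{k!}(-\partial)^k\bar p\Big\|_{L^1}\le Cu^{(R+1)/2}.$$

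The second bound in (16) then gives

$$\|\mathcal A\bar p-(I+\Lambda)\bar p\|_{L^1}\le Cn^{-\beta}.\tag{23}$$

The product $(I+\Lambda)\bar p$ telescopes, so

$$\|(I+\Lambda)\bar p-\varphi\|_{L^1}=\|\Lambda^{R+1}\varphi\|_{L^1}\le Cu^{(R+1)/3}\le Cn^{-\beta}.\tag{24}$$

By (22)-(24), $\|\mathcal A\tilde Ep^\circ-\varphi\|_{L^1}\le Cn^{-\beta}$. Averaging over the first block, and adding the exceptional probability, proves (5).

By (5) and (16), $\zeta=O_P(1)$. Hence $\sup_{[0,1]^d}|T_n-f|=O_P(s)$, which completes (a). Since $\Phi(1)-\Phi(-1)>1/2$, the estimator has precision $s$ on $\mathcal F$ for large $n$, when $\beta>0$. Taking $\hat G(z)=\Phi(z/s)$ and letting $\beta\uparrow\alpha(\sigma)$ proves the upper bound in (4).

We next prove the lower bound. Fix an interior density $g$, a constant $A_0\ge1$, and an integer $k$ attaining the minimum in (3). Put

$$s=A_0n^{-\sigma},\qquad w=\big(ns^2(\log n)^2\big)^{-k/(dk-t)},\qquad \delta=w^\lambda/\log n,\qquad a=\delta/s.$$

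By (11), the densities $f_\xi$ converge to $g$ in the metric of $\mathcal F$, uniformly in $\xi$. By (3) and (10),

$$a^k=n^{-\alpha(\sigma)+o(1)},\qquad M(ns^2w^d)^k\le C(\log n)^{-2k}.\tag{25}$$

Thus (13) holds for large $n$.

Suppose $(T,\hat G)$ has precision $s$ and accuracy $\varepsilon$ at every $f_\xi$. Put $\hat\Psi=\int\psi(z/s)\,d\hat G(z)$. Integration by parts gives

$$|\hat\Psi-\Psi(f)|\le\|\psi'\|_{L^1}\|\hat G-G_f\|_\infty.\tag{26}$$

Let $r$ be odd, and let $\tilde\Psi$ be the median of $r$ independent copies of $\hat\Psi$. This bounded statistic uses $rn$ observations from the same density. By (2), (26) and Hoeffding's inequality,

$$|E_{f_\xi}\tilde\Psi-\Psi(f_\xi)|\le C(\varepsilon+e^{-r/8}).$$

Choose $r=O(\log n)$ so large that $e^{-r/8}=o(a^k)$. By (25), $rn\delta^2w^d\le1$ for large $n$. Lemma 2, with $N=rn$, then gives

$$\left|\int E_{f_\xi}\tilde\Psi\,d(\mu_0^M-\mu_1^M)\right|\le C\sqrt M\,(ra^2ns^2w^d)^{k/2}\le Ca^k\left(\frac r{(\log n)^2}\right)^{k/2}=o(a^k).$$

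Comparison with Lemma 3 yields $c_1a^k\le C\varepsilon+o(a^k)$. Therefore

$$\varepsilon\ge n^{-\alpha(\sigma)+o(1)},\tag{27}$$

where the $o(1)$ does not depend on the pair. Taking $A_0=1$ completes the proof of (4).

It remains to prove (b). For $j\ge1$, let $\mathcal F_j$ consist of the densities at which $(T_n,\hat G_n)$ has precision $jn^{-\sigma}$ and accuracy $jn^{-\beta}$ for every $n\ge j$. Every density satisfying (6) belongs to some $\mathcal F_j$.

Each $\mathcal F_j$ is closed. To see this, let $f^{(i)}\in\mathcal F_j$ converge to $f$, and fix $n\ge j$. The distributions of the sample converge in total variation, and $G_{n,f^{(i)}}$ converges weakly to $G_{n,f}$. The precision condition passes to the limit by the portmanteau theorem.

For the accuracy condition, consider the events $\{\|\hat G_n-G_{n,f^{(i)}}\|_\infty\le jn^{-\beta}\}$. Infinitely many of them occur with $P_f$-probability at least $3/4$. When they do, $|\hat G_n-G_{n,f}|\le jn^{-\beta}$ at every continuity point of $G_{n,f}$. By right continuity, the inequality holds everywhere. Thus $f\in\mathcal F_j$.

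The interior densities are dense in $\mathcal F$, by convexity. If $\mathcal F_j$ contained a nonempty open set, it would contain a neighborhood of an interior density $g$. It would then contain all the corresponding $f_\xi$ for large $n$. Now (27), with $A_0=j$, contradicts $\beta>\alpha(\sigma)$. Hence every $\mathcal F_j$ is nowhere dense, and (b) follows. ∎

**Proof of Theorem 2.** For (7), use the perturbed densities with $k=M=1$. Then $\mu_0$ and $\mu_1$ are the point masses at $0$ and $1$. Denote the two densities by $g_0$ and $g_1$. Take

$$w=c_2(ns^2)^{-1/d},\qquad \delta=c_2w^\lambda,$$

with a small constant $c_2>0$. Then $ns^2w^d=c_2^d$ and $a=c_2^{1+\lambda}\rho_n(s)\le c_2$. If $c_2$ is small enough, both densities lie in $\mathcal F$ and (13) holds. By Lemma 2, we may also assume that the two sample distributions have total variation distance less than $1/2$.

Suppose a pair satisfies (2) at both densities. Under $g_0$, the event $\{\|\hat G-G_{g_0}\|_\infty\le\varepsilon\}$ has probability at least $3/4$, and the event $\{\|\hat G-G_{g_1}\|_\infty\le\varepsilon\}$ has probability greater than $1/4$. The events intersect, so $\|G_{g_0}-G_{g_1}\|_\infty\le2\varepsilon$. Lemma 3 and integration by parts give

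$$c_1a\le\Psi(g_0)-\Psi(g_1)\le2\|\psi'\|_{L^1}\,\varepsilon.$$

This proves (7).

For the pair (8), we have $nh^d=A/s^2$. By (9),

$$E_f(f_n(x)-f(x))^2\le Cs^2\left(A^{-1}+A^{2\lambda/d}\rho_n(s)^2\right).$$

Choose first $A$ and then $C_0$ so large that this is at most $s^2/2$ for $s\ge C_0n^{-\gamma}$. Markov's inequality gives precision $s$.

By Lemma 5 and Markov's inequality, the pair has accuracy $C(\rho_n(s)+s)$. Finally, $s\le\rho_n(s)$ holds exactly when $s\le n^{-\lambda/(2\lambda+2d)}$. This proves Theorem 2. ∎

## 4. Conclusions

For Hölder densities that are locally bounded below, and for regular distributions of the evaluation point, formula (3) gives the exponent of the trade-off between the precision of an estimator and the accuracy with which its error distribution can be known. The lower bound applies to every estimator and every resampling method, and its exponent persists when the constants may depend on the density. At a fixed point, ordinary kernel estimation with random weighting is optimal up to a constant throughout the range of Theorem 2.

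The estimator (21) is randomized and uses many sample splits, so its role is to establish what is attainable. The factor $n^{o(1)}$ in (4), and the endpoint $\sigma=\gamma$ for $t>0$, are not determined here.
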